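# The delayed weighted gradient method with longer delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the delayed weighted gradient method takes a minimal gradient step and then searches the line joining the new point to an iterate that is one step old. We ask what happens when that iterate is $d$ steps old. We keep the usual one-point start and work in exact arithmetic on strictly convex quadratics in $n\ge7$ variables. For every $d\ge2$, finite termination fails for almost every problem. For every odd $d\ge3$, acceleration is lost as well: the worst-case convergence factor over problems with condition number at most $\kappa>1$ lies strictly between $q^2$ and $q$, where $q=(\kappa-1)/(\kappa+1)$. As the tolerance tends to zero, such a delay therefore saves less than half of the worst-case iterations of the minimal gradient method. The worst-case factor for even delays $d\ge2$ is not determined.

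**Keywords:** Gradient methods, delays, parallel tangents, finite termination, worst-case complexity.

## 1 Introduction

The delayed weighted gradient method (DWGM) of Oviedo [9] minimizes a strictly convex quadratic by two searches per iteration. The first follows the negative gradient at $x_k$ and gives a point $y_k$. The second follows the line through $y_k$ and $x_{k-1}$. Both minimize the gradient norm. With function values in place of gradient norms, this pattern goes back to the acceleration step of Forsythe and Motzkin [5] and to the method of parallel tangents [11]. Andreani and Raydan [3] proved that DWGM terminates finitely and minimizes the gradient norm on the whole explored variety. Its worst-case iteration count is therefore $O(\sqrt\kappa\log(1/\varepsilon))$. Later work changed the merit function [8] and the class of objectives [2].

To our knowledge, the length of the delay has not been examined, although it is a free parameter in the gradient methods with retards [6] that motivated DWGM. Here we replace $x_{k-1}$ by $x_{k-d}$. Odd values of $d$ are the natural candidates for acceleration. Exact gradient steps settle into a zigzag of period two [1], and for odd $d$ the points $y_k$ and $x_{k-d}$ lie on the same side of that zigzag.

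We show that, among odd delays, only $d=1$ accelerates. For odd $d\ge3$ and $n\ge7$, the worst-case convergence factor is at least
$$q\,(2-q^{d+1})^{-1/(d+1)},$$
so the worst-case number of iterations per digit is of order $\kappa$. The problem that gives this bound depends on the number of iterations considered. We also show that every delay $d\ge2$ destroys finite termination for almost all problems with $n\ge7$.

The closest earlier results are those of Crowder and Wolfe [4] and Powell [10]. They showed that the conjugate gradient method can lose termination, and then converges only linearly, when its first direction is nonstandard. Our start is the standard one, and this is the main difficulty: the method has to produce an unfavorable history by itself. For the Barzilai–Borwein method, where the step length is delayed rather than the iterate, the sharp worst-case factor was found by Yang and Yuan [12].

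Section 2 presents the algorithm and its elementary properties. Section 3 constructs a slow orbit, shows that the standard start can approach it and follow it for a long time, and derives the main theorems. Section 4 contains closing remarks.

## 2 DWGM algorithm with delay $d$

Let $f(x)=\frac12x^TAx-b^Tx$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and let $g(x)=Ax-b$. All vector norms are Euclidean.

---
**Algorithm 1** DWGM($d$)

**Require:** $A$ SPD, an integer $d\ge0$, $x_{-d}=\dots=x_0$, $g_{-d}=\dots=g_0=g(x_0)$.

For $k=0,1,\dots$, while $g_k\ne0$:

1. $\alpha_k=g_k^TAg_k/\|Ag_k\|^2$
2. $y_k=x_k-\alpha_kg_k$, and $r_k=g_k-\alpha_kAg_k$
3. $\beta_k=g_{k-d}^T(g_{k-d}-r_k)/\|g_{k-d}-r_k\|^2$
4. $x_{k+1}=x_{k-d}+\beta_k(y_k-x_{k-d})$, and $g_{k+1}=g_{k-d}+\beta_k(r_k-g_{k-d})$

---

After termination, all gradients are set to zero. For $v\neq0$, let $\Pi_v$ be the orthogonal projector onto $v^\perp$, and put $G(g)=\Pi_{Ag}\,g$ and $G(0)=0$. Then, for any $\lambda\ne0$,
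$$r_k=G(g_k)=\Pi_{Ag_k}(I-A/\lambda)g_k,\tag{2.1}$$
$$g_{k+1}=\Pi_{g_{k-d}-r_k}\,r_k.\tag{2.2}$$
Thus $g_{k+1}$ is the point of least norm on the line through $r_k$ and $g_{k-d}$, and
$$g_{k+1}^Tr_k=g_{k+1}^Tg_{k-d}=\|g_{k+1}\|^2.\tag{2.3}$$
These recurrences commute with orthogonal changes of variables and with multiplication of all gradients by a nonzero scalar. Scaling $A$ leaves them unchanged.

Let $\kappa>1$, and put
$$c=\frac{\kappa+1}2,\qquad q=\frac{\kappa-1}{\kappa+1}.$$
If the spectrum of $A$ lies in $[1,\kappa]$, then (2.1) with $\lambda=c$ gives
$$\|g_{k+1}\|\le\|r_k\|\le q\|g_k\|.\tag{2.4}$$
In particular $r_k\ne g_{k-d}$, so Step 3 is well defined.

Define
$$W_k=W_k(d,\kappa,n)=\sup\frac{\|g_k\|}{\|g_0\|},$$
where the supremum is over all $g_0\neq 0$ and all SPD matrices of order $n$ with condition number at most $\kappa$.

For $d=0$, Algorithm 1 is the minimal gradient method, and the classical value is $W_k=q^k$ when $n\ge2$. For $d=1$ it is DWGM. By [3, Theorem 10], its increments $x_j-x_{j-1}$ are linearly independent until termination, so they span the Krylov subspace. The optimality in [3, Corollary 11] then gives the Chebyshev bound
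$$W_k(1,\kappa,n)\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.\tag{2.5}$$

## 3 Properties of DWGM with longer delays

Until Theorem 8, $d\ge3$ is odd and $N=d+1$. We put $w=\kappa^{-1/2}$ and define $\phi\in(0,\pi/4)$ and $\sigma$ by
$$\tan^2\phi=1-q^N,\qquad \sigma=\cos2\phi=q^N\cos^2\phi=\frac{q^N}{2-q^N}.\tag{3.1}$$

In the first three lemmas we prescribe a *history* $H=(g_0,\dots,g_d)$ freely and apply (2.1)–(2.2) for $k\ge d$. Lemma 4 returns to the start required by Algorithm 1.

A *frame* consists of a symmetric matrix $A_0$ with spectrum in $[1,\kappa]$ and two real-linear isometries $S,F:\mathbb C\to\mathbb R^n$ such that $A_0S=S$ and $A_0F=\kappa F$. Put
$$J_k\xi=S\xi+(-1)^kwF\xi .$$
A sequence of the form $g_k=J_k\xi_k$ is called *balanced*.

For $A=A_0$ and $g_k=J_k\xi_k\ne0$, Step 1 gives $\alpha_k=1/c$, and hence $r_k=J_{k+1}(q\xi_k)$. Since $d$ is odd, $J_{k-d}=J_{k+1}$, and this map is a multiple of an isometry. Therefore a balanced history stays balanced, and $\xi_{k+1}$ is the point of least modulus on the line through $q\xi_k$ and $\xi_{k-d}$.

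Call the index $k$ *turning* if $k\equiv0$ or $k\equiv-1\pmod N$.

**Lemma 1.** *Let $\xi^*_0=e^{-i\phi}$, and let*
$$\xi^*_{k+1}=\begin{cases}q\cos\phi\;e^{i\phi}\,\xi^*_k&\text{if $k$ is turning},\\ q\,\xi^*_k&\text{otherwise.}\end{cases}$$
*Then $g_k^*=J_k\xi_k^*$ satisfies (2.1)–(2.2) with $A=A_0$ for all $k\ge d$. The weights are $\beta_k=1+\sigma$ at turning indices and $\beta_k=1$ otherwise.*

*Proof.* Any $N$ consecutive indices contain exactly two turning ones. By (3.1), $\xi^*_{k+N}=\sigma e^{2i\phi}\xi^*_k$. Hence
$$\frac{\xi^*_{k-d}}{\xi^*_{k+1}}=1-i\tan2\phi,\qquad \frac{q\xi_k^*}{\xi^*_{k+1}}=1-i\tau_k^*,$$
where $\tau^*_k=\tan\phi$ at turning indices and $\tau^*_k=0$ otherwise. The line through $\xi^*_{k-d}$ and $q\xi^*_k$ is therefore $\xi^*_{k+1}(1+i\mathbb R)$, whose point of least modulus is $\xi^*_{k+1}$. The weight solves $\beta_k\tau^*_k+(1-\beta_k)\tan2\phi=0$. This gives $2\cos^2\phi=1+\sigma$ and $1$, respectively. □

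This orbit is a spiral whose norm decreases by the factor $\sigma$ every $N$ steps. We now study its stability.

Let $P=S\mathbb C+F\mathbb C$. Let $R$ be the orthogonal map that acts as multiplication by $e^{2i\phi}$ on both planes and as the identity on $P^\perp$. It commutes with $A_0$, and $g^*_{k+N}=\sigma Rg_k^*$. Letting $R$ act on each entry of a history, define
$$\Psi(A,H)=\sigma^{-1}R^{-1}(g_N,\dots,g_{N+d}).$$
Put $H_*=(g_0^*,\dots,g_d^*)$. Then $\Psi$ is smooth near $(A_0,H_*)$, and $\Psi(A_0,H_*)=H_*$.

**Lemma 2.** *The derivative $M=D_H\Psi(A_0,H_*)$ has spectral radius at most one.*

*Proof.* Dots denote derivatives at $H_*$ in a direction $\dot H$. By the invariances of the recurrences,
$$M^j\dot H=\sigma^{-j}R^{-j}(\dot g_{jN},\dots,\dot g_{jN+d}).$$
Differentiating Steps 2 and 4 gives
$$\dot g_{k+1}=\beta_k(I-A_0/c)\dot g_k-(\beta_k-1)\dot g_{k-d}-\beta_k\dot\alpha_kA_0g_k^*+\dot\beta_k(r_k^*-g^*_{k-d}).\tag{3.2}$$
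Let $\mathcal B$ be the space of balanced histories, and let $\mathcal P\supset\mathcal B$ be the space of histories with all entries in $P$. Both are invariant under $M$. It suffices to bound the spectral radius on $\mathcal B$ and on the two successive quotients.

(a) *The space $\mathcal B$.* For a balanced history, (2.3) shows that $q\xi_k/\xi_{k+1}=1-i\tau_k$ with $\tau_k$ real, and that
$$\operatorname{Re}\prod_{j=k}^{k+d}(1-i\tau_j)=q^N,$$
for all $k\ge d$. Subtracting two consecutive identities, we obtain
$$(\tau_{k+N}-\tau_k)\operatorname{Im}\prod_{j=k+1}^{k+d}(1-i\tau_j)=0.$$
At $H_*$ the last product has argument $-\phi$ or $-2\phi$, so it is not real. Thus, for each $k\ge d$, we have $\tau_{k+N}=\tau_k$ near $H_*$, and so $\dot\tau_{k+N}=\dot\tau_k$. The increments of $\dot\xi_k/\xi_k^*$ are therefore eventually periodic, and $M^j\dot H=O(j)$.

(b) *The quotient $\mathcal P/\mathcal B$.* Write
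$$\dot g_k=J_k\dot\xi_k+(-1)^kwF(\psi_k\xi_k^*),\qquad\psi_k\in\mathbb C.$$
At a vector $S\xi\pm wF\zeta$, the step length is $(|\xi|^2+|\zeta|^2)/(|\xi|^2+\kappa|\zeta|^2)$. Hence $\dot\alpha_k=-2q\operatorname{Re}\psi_k/(\kappa+1)$. The last term in (3.2) is balanced, so
$$\psi_{k+1}\xi^*_{k+1}=\beta_kq\,\xi_k^*(\psi_k-2\operatorname{Re}\psi_k)-(\beta_k-1)\psi_{k-d}\,\xi^*_{k-d}.$$
With $\mu=e^{-2i\phi}$, this becomes
$$\psi_{k+1}=\begin{cases}-(1+\mu)\overline{\psi_k}-\mu\psi_{k-d}&\text{if $k$ is turning},\\-\overline{\psi_k}&\text{otherwise.}\end{cases}$$
The non-turning steps come in runs of even length $N-2$, and each run leaves $\psi$ unchanged. Thus the sequence defined by $Y_{2j}=\psi_{jN}$ and $Y_{2j+1}=\psi_{jN+1}$ eventually satisfies
$$Y_{l+1}+\mu Y_{l-1}=-(1+\mu)\overline{Y_l}.$$
Eliminating $\overline Y$ with the conjugate equation gives a recurrence with characteristic polynomial
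$$(z^2+\mu)(z^2+\bar\mu)-|1+\mu|^2z^2=(z^2-1)^2.$$
Hence $\psi_k=O(k)$.

(c) *The quotient by $\mathcal P$.* The last two terms of (3.2) lie in $P$. Take an eigenvector of $I-A_0/c$ in $P^\perp$, with eigenvalue $t\in[-q,q]$. Let $a_j$ and $a_j'$ be the components of $\dot g_{jN}$ and $\dot g_{jN+1}$ along it. For $j\ge1$,
$$a_{j+1}=(1+\sigma)t^{N-1}a'_j-\sigma a_j,\qquad a'_{j+1}=(1+\sigma)t\,a_{j+1}-\sigma a'_j .$$
The remaining components in each period are powers of $t$ times $a_j'$. This $2\times2$ recurrence has determinant $\sigma^2$ and trace $(1+\sigma)^2t^N-2\sigma$. The trace lies in $[-2\sigma,2\sigma]$, because $N$ is even and $(1+\sigma)^2q^N=4\sigma\cos^2\phi$. Both eigenvalues therefore have modulus $\sigma$, which the factor $\sigma^{-1}$ in $\Psi$ normalizes to one. □

**Lemma 3.** *For each frame there are $c_0,p>0$ with the following property. If $m\ge1$ and both $\|A-A_0\|$ and $\|H-H_*\|$ are at most $c_0m^{-p}$, then the sequence generated by $A$ from $H$ satisfies $\|g_{mN}\|\ge\sigma^m/2$.*

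*Proof.* Put $\Delta=c_0m^{-p}$ and $H_j=\sigma^{-j}R^{-j}(g_{jN},\dots,g_{jN+d})$. Then
$$H_{j+1}=\Psi(R^{-j}AR^j,H_j),\qquad \|R^{-j}AR^j-A_0\|\le\Delta.$$
While $E_j=H_j-H_*$ is small, Taylor's formula gives
$$\|E_{j+1}-ME_j\|\le C(\Delta+\|E_j\|^2).$$
By Lemma 2, $\|M^j\|\le C(1+j)^\ell$ for some $\ell$. If $j\le m$ and $\|E_i\|\le\sqrt\Delta$ for all $i<j$, summation yields $\|E_j\|\le C'm^{\ell+1}\Delta$. Take $p=2\ell+2$ and $c_0$ sufficiently small. Then this bound is at most $\sqrt\Delta$, and induction gives $\|E_m\|\le\sqrt\Delta\le1/2$. Since $\|g_0^*\|\ge1$, the claim follows. □

The next lemma is the central step. It shows that the standard start can reach the spiral within an error $O(\delta)$, at the cost of only a fixed power of $\delta$ in the gradient norm. The construction makes the method nearly terminate several times. The old gradients are then so large that (2.2) acts as an orthogonal projection along them, and one of these projections supplies the first turn of the spiral.

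**Lemma 4.** *There is a frame in $\mathbb R^7$ with the following property. For all small $\delta>0$ there are an SPD matrix $A=A_0+O(\delta)$, an initial gradient $g_0$, and a scalar $s$ with $|s|\asymp\delta^{16}\|g_0\|$, such that Algorithm 1 produces*
$$g_{N+3+j}=s\,\big(g_j^*+O(\delta)\big),\qquad0\le j\le d.$$

*Proof.* Let $e_0,\dots,e_6$ be the coordinate vectors. The parameters $\nu\in(1,\kappa)\setminus\{c\}$ and $\omega_4,\omega_5,\omega_6\in\mathbb R$ will be fixed in (e), independently of $\delta$. Put
$$A_0=\operatorname{diag}(c,\kappa,1,\nu,1,1,\kappa),\qquad B=\frac{\sqrt2\,w\kappa\nu}{\nu-\kappa},\qquad h=e_4-e_2 .$$
The symmetric matrix $A$ agrees with $A_0$ except for the following entries and their transposes:
$$A_{12}=B\delta^2,\qquad A_{23}=\delta,\qquad A_{34}=-\nu\delta,$$
$$A_{44}=1+\omega_4\delta^2,\qquad A_{45}=\omega_5\delta^2,\qquad A_{36}=\omega_6\delta^3 .$$
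We use two elementary facts. First, $\|\Pi_{v+v'}-\Pi_v\|=O(\|v'\|/\|v\|)$. Second, $G$ is globally Lipschitz, uniformly in small $\delta$, because it is homogeneous of degree one and smooth on the unit sphere.

(a) *The first iterations are almost minimal gradient steps.* The subspace $e_0^\perp$ is invariant under $A$, and $I-A/c$ has a uniformly bounded inverse on it. Take
$$g_0=\delta^{-10}e_0+u,\qquad u\perp e_0,\qquad (I-A/c)u=e_1.$$
Since $\beta_0=1$, (2.1) gives $g_1=r_0=e_1+O(\delta^{10})$. For $1\le k\le d$ the delayed gradient is $g_0$, so $g_{k+1}=\Pi_{e_0}r_k+O(\delta^{10})$. Therefore
$$g_k=G^{k-1}(e_1)+O(\delta^{10})\quad(1\le k\le N),\qquad r_N=G^N(e_1)+O(\delta^{10}).\tag{3.3}$$

(b) *Three near-terminations.* The vector $G(e_1)$ is a multiple of
$$u_2=e_2-B\kappa^{-1}\delta^2e_1,$$
with a factor of size $\asymp\delta^2$. Next, $Au_2=(1+O(\delta^4))e_2+\delta e_3$. By (2.1) with $\lambda=1$, the vector $G(u_2)$ is a multiple of
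$$u_3=e_3+\delta(B\kappa^{-1}e_1-e_2)+O(\delta^3),$$
with a factor of size $\asymp\delta$ and with the remainder in $\operatorname{span}\{e_1,e_2\}$. Now
$$Au_3=(\nu-\delta^2)e_3+\delta(Be_1-\nu e_4)+O(\delta^3).$$
Using (2.1) with $\lambda=\nu$, we find
$$u_4:=G(u_3)/\delta=h+\sqrt2\,we_1+\delta\gamma_0e_3+O(\delta^2),\qquad\gamma_0=1+\frac2{\kappa-\nu}.$$
The step length at $u_3$ is $1/\nu+O(\delta)$, so also $e_6^Tu_4=-\omega_6\delta^2/\nu+O(\delta^3)$.

Put $u_{k+1}=G(u_k)$ for $k\ge4$. We multiply the whole run by a scalar of size $\asymp\delta^{-4}$, chosen so that (3.3) becomes
$$g_k=u_k+O(\delta^6)\quad(4\le k\le N),\qquad r_N=u_{N+1}+O(\delta^6).$$
After this scaling, $\|g_0\|\asymp\delta^{-14}$. The vectors $g_1,g_2,g_3$ have norms $\asymp\delta^{-4},\delta^{-2},\delta^{-1}$. They are parallel, respectively, to
$$e_1+O(\delta^{10}),\qquad e_2+O(\delta^2),\qquad e_3+O(\delta).\tag{3.4}$$

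(c) *A zigzag.* We claim that, for $0\le j\le N-3$,
$$u_{4+j}=q^j\big(h+(-1)^j\sqrt2\,we_1\big)+\delta\gamma_je_3+O(\delta^2).\tag{3.5}$$
If (3.5) holds for some $j$, then
$$Au_{4+j}=q^j\big(h+(-1)^j\sqrt2\,w\kappa e_1\big)+\delta\big(\nu\gamma_j-(1+\nu)q^j\big)e_3+O(\delta^2).$$
The step length is thus $1/c+O(\delta^2)$, and (3.5) follows for $j+1$ with
$$\gamma_{j+1}=(1-\nu/c)\gamma_j+(1+\nu)q^j/c.$$
Because $q=1-1/c$, each step multiplies the quantity $(\nu-1)\gamma_j-(1+\nu)q^j$ by $1-\nu/c$. Writing $Q=q^{N-3}$ and $\gamma=\gamma_{N-3}$, we obtain
$$Z:=(\nu-1)\gamma-(1+\nu)Q=\Big(1-\frac\nu c\Big)^{N-3}\,\frac{4(\nu-c)}{\kappa-\nu}\ne0.\tag{3.6}$$
Each step also multiplies the $e_6$-component by $-q$, up to $O(\delta^4)$. Since $N-3$ is odd,
$$e_6^Tu_{N+1}=Q\omega_6\delta^2/\nu+O(\delta^3).$$

(d) *The effect of the delayed gradients $g_1,g_2,g_3$.* By (2.2) and (3.4),
$$g_{N+1}=\Pi_{e_1}u_{N+1}+O(\delta^4)=Qh+\delta\gamma e_3+O(\delta^2).$$
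In particular, its $e_0$- and $e_1$-components are $O(\delta^4)$. Computing each component gives
$$\begin{aligned}(A-I)g_{N+1}={}&\big(\delta Z+O(\delta^2)\big)e_3+\delta^2\Big[-BQe_1+\gamma e_2+(Q\omega_4-\nu\gamma)e_4\\&\qquad+Q\omega_5e_5+\frac{(\kappa-1)Q\omega_6}{\nu}e_6\Big]+O(\delta^3).\end{aligned}$$
We project this vector orthogonally to $Ag_{N+1}=Qh+\delta(\gamma+Z)e_3+O(\delta^2)$. The projection subtracts $\delta^2(Q\omega_4/2+C_1)h+O(\delta^3)$, where $C_1$ does not depend on the $\omega_i$. By (2.1) with $\lambda=1$, the result is $-r_{N+1}$.

By (3.4), $g_{N+2}=\Pi_{e_2}r_{N+1}+O(\delta^3)$. Hence
$$g_{N+2}=-\big(\delta Z+O(\delta^2)\big)e_3+\delta^2(BQe_1+p_4e_4+p_5e_5+p_6e_6)+O(\delta^3),$$
where each $p_i$ is a nonconstant affine function of $\omega_i$ alone.

It follows that $(I-A/\nu)g_{N+2}=\delta^2v+O(\delta^3)$, with
$$v=\sqrt2\,w\kappa Q\,e_1+(Z/\nu)e_2+v_4e_4+v_5e_5+v_6e_6 .$$
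Since $\nu\notin\{1,\kappa\}$, the $\omega_i$ can be chosen to give $v_4,v_5,v_6$ any prescribed values. Both $Ag_{N+2}$ and $g_3-r_{N+2}$ are parallel to vectors of the form $e_3+O(\delta)$, and $v\perp e_3$. Thus (2.1) and (2.2) give
$$g_{N+3}=\delta^2\big(v+O(\delta)\big).$$

(e) *Choice of the parameters and of the frame.* Let $X=\sqrt2\,\kappa Q/\sin\phi$, which does not depend on $\nu$. Set
$$v_2=Z/\nu,\qquad v_4=v_2-\sqrt2X\sin\phi,\qquad v_6=wX\cos\phi .$$
By (3.6), $v_2\to0$ as $\nu\to c$. Since $2\sin^2\phi<1$, we can fix $\nu\ne c$ so that $v_2^2+v_4^2<X^2$. We then put $v_5=(X^2-v_2^2-v_4^2)^{1/2}$.

The vector $v_2e_2+v_4e_4+v_5e_5$ has norm $X$, and its inner product with $h/\sqrt2$ is $-X\sin\phi$. It therefore equals
$$X\big(\cos\phi\;\hat e-\sin\phi\;h/\sqrt2\big)$$
for a unit vector $\hat e\perp h$ with $A_0\hat e=\hat e$. Define the frame by
$$S(1)=\hat e,\qquad S(i)=h/\sqrt2,\qquad F(1)=e_6,\qquad F(i)=-e_1 .$$
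Then $v=Xg_0^*$, which proves the case $j=0$ with $s=X\delta^2$.

(f) *The first turn.* We now have
$$r_{N+3}/s=q\cos\phi\,(\hat e-we_6)-q\sin\phi\,(h/\sqrt2+we_1)+O(\delta).$$
The delayed gradient is $g_4=\sqrt2\,(h/\sqrt2+we_1)+O(\delta)$, while $r_{N+3}=O(\delta^2)$. So (2.2) removes the second term, and $g_{N+4}/s=g_1^*+O(\delta)$.

The next delayed gradients are $g_5,\dots,g_{N+2}$. Their norms are at least a constant times $\delta$, whereas $s=O(\delta^2)$. Their directions are within $O(\delta)$ of $\operatorname{span}\{h,e_1,e_3\}$, which is orthogonal to $\hat e$ and $e_6$. By induction, (2.2) changes $r_k$ only by $O(\delta s)$ at each of these steps, and
$$g_{N+3+j}/s=q^j\cos\phi\,\big(\hat e+(-1)^jwe_6\big)+O(\delta)=g_j^*+O(\delta),\qquad1\le j\le d .$$
Finally, $|s|/\|g_0\|\asymp\delta^{16}$. □

In the opposite direction, an odd delay always improves on (2.4). The proof uses Halmos's orthogonal dilation of a contraction [7].

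**Lemma 5.** *If $A$ has condition number at most $\kappa$, then Algorithm 1 satisfies, for all $k\ge0$,*
$$\|g_{k+N}\|\le q^N\exp\Big(-\frac{\arccos^2(q^N)}{4N}\Big)\|g_k\|.$$

*Proof.* We may assume that $g_{k+N}\ne0$ and that the spectrum of $A$ lies in $[1,\kappa]$. Put $T=(I-A/c)/q$ and
$$U=\begin{pmatrix}T&(I-T^2)^{1/2}\\(I-T^2)^{1/2}&-T\end{pmatrix}.$$
Then $U$ is orthogonal and $U^2=I$. Identify $\mathbb R^n$ with the first block of $\mathbb R^{2n}$. By (2.1) and (2.3), the angles $\theta_j=\angle(r_j,Ug_j)$ and $\theta_j'=\angle(g_{j+1},r_j)$ satisfy
$$\cos\theta_j=\frac{\|r_j\|}{q\|g_j\|},\qquad\cos\theta'_j=\frac{\|g_{j+1}\|}{\|r_j\|}.$$
Let $\chi=\|g_{k+N}\|/\|g_k\|$, so that $\chi\le q^N$. By (2.3), $\angle(g_{k+N},g_k)=\arccos\chi$. Since $U^N=I$, the triangle inequality for angles gives
$$\sum_{j=k}^{k+d}(\theta_j+\theta_j')\ge\arccos\chi\ge\arccos(q^N).$$
On the other hand, $\chi=q^N\prod_{j=k}^{k+d}\cos\theta_j\cos\theta'_j$. The result follows from $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$ and the Cauchy–Schwarz inequality applied to these $2N$ angles. □

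We can now bound the worst-case convergence factor from both sides.

**Theorem 6.** *Let $d\ge3$ be odd, $N=d+1$, $\kappa>1$ and $n\ge7$. Then*
$$q^2<\frac{q}{(2-q^N)^{1/N}}\le\liminf_{k\to\infty}W_k^{1/k}\le\limsup_{k\to\infty}W_k^{1/k}\le q\exp\Big(-\frac{\arccos^2(q^N)}{4N^2}\Big)<q .$$

*Proof.* The first inequality is equivalent to $q^N(2-q^N)<1$, and the last is immediate. The upper bound follows from Lemma 5 and (2.4).

For the lower bound it suffices to take $n=7$, since we may append an identity block to $A$ and zeros to $g_0$. Fix $\kappa'\in(1,\kappa)$. We apply Lemmas 3 and 4 with $\kappa'$ in place of $\kappa$, and write $\sigma'$ for the corresponding value of $\sigma$.

Given $k$, let $m=\lceil k/N\rceil$ and $\delta=c_1m^{-p}$, where $c_1>0$ is a sufficiently small constant. The matrix of Lemma 4 then has condition number at most $\kappa$. Together with the history $s^{-1}(g_{N+3},\dots,g_{N+3+d})$, it satisfies the hypotheses of Lemma 3. By monotonicity of the gradient norms,
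$$\|g_k\|\ge\|g_{N+3+mN}\|\ge\tfrac12|s|(\sigma')^m\ge c_2\,m^{-16p}(\sigma')^m\|g_0\|,$$
with $c_2>0$ independent of $k$. Thus $\liminf W_k^{1/k}\ge(\sigma')^{1/N}$. Letting $\kappa'\to\kappa$ and using (3.1) completes the proof. □

For fixed $d$ and large $\kappa$, the two inner bounds are
$$1-\frac4\kappa+O(\kappa^{-2})\qquad\text{and}\qquad1-\frac{2+1/N}{\kappa}+O(\kappa^{-2}).$$
Let $K_d(\varepsilon)=\min\{k:W_k(d,\kappa,n)\le\varepsilon\}$ be the worst-case number of iterations for the relative tolerance $\varepsilon\in(0,1)$. By (2.5), $K_1(\varepsilon)\le\lceil\frac12\sqrt\kappa\log(2/\varepsilon)\rceil$ in every dimension. No bound of this order holds for a longer odd delay.

**Corollary 7.** *Under the assumptions of Theorem 6,*
$$\liminf_{\varepsilon\to0}\frac{K_d(\varepsilon)}{K_0(\varepsilon)}>\frac12\qquad\text{and}\qquad\liminf_{\varepsilon\to0}\frac{K_d(\varepsilon)}{\log(1/\varepsilon)}>\frac{\kappa-1}4 .$$

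*Proof.* By Theorem 6 and (2.4), every $W_k$ is positive, so $K_d(\varepsilon)\to\infty$ as $\varepsilon\to0$. The lower bound of Theorem 6 then gives
$$\liminf_{\varepsilon\to0} \frac{K_d(\varepsilon)}{\log(1/\varepsilon)}>\frac1{2\log(1/q)}.$$
It remains to note that $K_0(\varepsilon)=\lceil\log\varepsilon/\log q\rceil$ and $\log(1/q)\le2/(\kappa-1)$. □

Our last result covers delays of both parities.

**Theorem 8.** *Let $d\ge2$. Assume $n\ge7$ if $d$ is odd, and $n\ge3$ if $d$ is even. Then the set of pairs $(A,g_0)$, with $A$ SPD of order $n$, for which Algorithm 1 terminates has Lebesgue measure zero.*

*Proof.* On the set where $g_0,\dots,g_{k-1}$ are nonzero, $g_k$ is given by one rational function of $(A,g_0)$, whose denominator does not vanish there. If $g_k\neq0$ for some problem, the numerator is not the zero polynomial. Termination at step $k$ then occurs only on a null set. So it suffices to find, for each $k$, one problem with $g_k\ne0$. For odd $d$, Theorem 6 provides it.

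For even $d$ we may take $n=3$. Let
$$g_0=e_1,\qquad A=I+\delta L,\qquad L=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$
We claim that $g_k=(-\delta)^k(v_k+O(\delta))$ as $\delta\to0$, where $v_k\ne0$ has nonnegative entries. Moreover, $v_k$ lies in $\operatorname{span}\{e_1,e_3\}$ for even $k$ and in $\operatorname{span}\{e_2\}$ for odd $k$.

Suppose that this holds up to $k$. Then $Lv_k\perp v_k$. Using (2.1) with $\lambda=1$, followed by (2.2), we obtain the expansion for $k+1$ with
$$v_{k+1}=\Pi_{v_{\max(k-d,0)}}Lv_k .$$
The steps $k\le d$ produce $e_2,e_3,e_2,\dots$. For $k>d$, the indices $k$ and $k-d$ have the same parity. Hence $v_{k-d}\perp Lv_k$, and $v_{k+1}=Lv_k$ is nonzero and nonnegative. This proves the claim, and so $g_k\ne0$ for small $\delta$. □

## 4 Conclusions and perspectives

The properties established by Andreani and Raydan depend on the delay being exactly one. With seven or more variables, every longer delay loses finite termination almost everywhere. Every longer odd delay also has a worst-case cost per digit within a factor of two of that of the minimal gradient method. This occurs on quadratics, with exact searches and the standard start.

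The same results hold for the method of parallel tangents with delay $d$, in which both searches minimize $f$. Indeed, its vectors $A^{-1/2}g_k$ obey (2.1)–(2.2), and their squared norms equal $2(f(x_k)-\min f)$.

Three questions remain open. The first is the exact worst-case factor within the interval of Theorem 6. The second is whether one fixed problem can be this slow at all iterations, since our examples depend on the tolerance. The third is the worst-case factor for even delays. In that case the delayed gradient lies on the opposite side of the zigzag, so balanced histories are not preserved and Lemma 1 does not apply.
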